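# Blind Recovery of Sparse Graphical Linear Dynamical Systems on Large Grid-Like Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Graphical state-space models attach two graphs to a hidden Gaussian state: a directed graph for the transition matrix and an undirected graph for the noise precision. Their estimation usually requires a known observation matrix, since a change of hidden basis alters both graphs without altering the data. We show that, on large spatial networks with generic weights, the hidden basis can be computed from three autocovariance matrices. The observation matrix is unknown, and only needs full column rank. The network consists of small groups of nodes with correlated noise, joined by two-way links and subject to explicit combinatorial conditions. These conditions hold for several interacting fields transported on a sufficiently large grid. Our algorithm recovers both graphs and all parameters, up to relabeling and rescaling, in polynomially many real arithmetic operations and eigendecompositions. For polynomial volume growth, randomly perturbed weights and a well-conditioned stable model, one trajectory of quasi-polynomial length suffices. The main tool is an algebraic theorem: on these networks, the products of at most $r$ copies of the transition matrix and its adjoint span exactly the matrices of bandwidth $r$, once $r$ exceeds a polylogarithmic threshold.

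## 1. Introduction

Many multivariate time series are indirect measurements of a spatially extended system. The interactions of interest are local, but each sensor mixes many locations, often in an unknown way.

**Graphical state-space models.** Chouzenoux and Elvira (2023) read the transition matrix and the noise precision of a linear-Gaussian state-space model (LG-SSM) as two sparse graphs. Their method, DGLASSO, estimates both when the observation model is known. Statistical guarantees for related models, such as those of Lyu et al. (2020), also rely on a known observation matrix. Elvira (2026) singles out identifiability of the hidden basis as a necessary step towards any causal reading of these graphs.

**Blind source separation.** Second-order methods recover an unknown mixing matrix when the hidden series do not interact (Belouchrani et al., 1997). For interacting autoregressive sources, the usual methods exploit non-Gaussian innovations (Haufe et al., 2010). With Gaussian innovations, whitening leaves an unknown orthogonal matrix, and higher moments carry no further information.

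**Sparse mechanisms.** Lachapelle et al. (2026) identify latent variables from sparse temporal dependencies, even under nonlinear mixing. They assume conditional independence given the past, and sufficient variation of the mixed second derivative of the log transition density. In an LG-SSM that derivative is a single constant matrix. Their estimation procedure also solves a non-convex problem.

**Products of generic matrices.** Products of $O(\log N)$ generic dense matrices span all $N\times N$ matrices (Klep and Špenko, 2016; see also Jia and Capel, 2024). We need a counterpart for one sparse matrix and its adjoint, where the span is a proper subspace. The idea that a single operator can determine its own notion of locality appears in Cotler et al. (2019), for quantum Hamiltonians.

**The need for an algorithm.** Uniqueness of a sparse basis would still leave a search over the orthogonal group. To our knowledge, no polynomial-time method was known for this search, even for a scalar Gaussian autoregression on a square grid with unknown heterogeneous coefficients.

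### 1.1 Summary of our main contributions

Under the graph assumptions of Section 3.1, we obtain the following results.

- For generic weights, we determine the span of the products of at most $r$ factors equal to the transition matrix or its adjoint, for every $r$ above an explicit threshold (Theorem 1).
- We deduce a polynomial-time algorithm that recovers both graphs, their generic weights, the injective observation matrix and the observation noise from exact autocovariances (Theorem 2).
- For random weights, polynomial growth and well-conditioned models, we show that the same algorithm succeeds from a quasi-polynomial number of samples (Theorem 3).

## 2. Preliminaries

### 2.1 Notation

We write $M(i,j)$ for an entry of a matrix, $e_i$ for a coordinate vector and $\|\cdot\|$ for the spectral norm. A *matrix unit* is a matrix $e_ie_j^\top$.

#### 2.1.1 Graphs

Let $A$ be an $N\times N$ matrix and let $P$ be positive definite. For nodes $i\ne j$, the *dynamic graph* has an edge $j\to i$ if $A(i,j)\neq0$. Then $j$ is a parent of $i$, and $i$ is a child of $j$. The *static graph* joins $i$ and $j$ if $P(i,j)\ne0$.

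The connected components of the static graph are called *cells*, and $b$ denotes the largest number of nodes in a cell. Thus $P$ is block diagonal, with blocks $P_u$. We write $M_{vu}$ for the block of $M$ with rows in cell $v$ and columns in cell $u$.

Two cells are joined by a *link* if a dynamic edge runs between them. This defines the *cell graph*, which we assume connected, with at least two cells. Distances $d(u,v)$, balls and geodesics (shortest paths) refer to this graph.

The *weights* are the diagonal entries of $A$ and $P$ and the entries attached to edges. They are *generic* if they are algebraically independent over $\mathbb Q$. This holds for Lebesgue-almost every choice.

### 2.2 Considered model

We consider the stationary LG-SSM
$$x_k=Ax_{k-1}+q_k,\qquad y_k=Hx_k+r_k,$$
with independent white noises $q_k\sim\mathcal N(0,P^{-1})$ and $r_k\sim\mathcal N(0,R)$. The spectral radius of $A$ is below one, and $H\in\mathbb R^{N_y\times N}$ has full column rank. If $\Sigma$ is the covariance of $x_k$, the autocovariances $\Gamma_j=\mathbb E[y_{k+j}y_k^\top]$ are
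$$\Gamma_0=H\Sigma H^\top+R,\qquad \Gamma_j=HA^j\Sigma H^\top\quad(j\geq1).\tag{1}$$

### 2.3 Problem statement

The dimension $N$, both graphs and the matrices $A,P,H,R$ are unknown. Relabeling or rescaling the hidden coordinates leaves the law of the observations unchanged. By *recovering the model*, we mean computing $(A,P,H,R)$ after the rescaling that makes all $P(i,i)=1$, up to a signed permutation of the nodes.

## 3. Proposed model and inference method

### 3.1 Spatial networks

We use the following assumptions on the two graphs.

**(A1) Two-way links.** For linked cells $u,v$, neither $A_{vu}$ nor $A_{uv}$ has a zero row or a zero column.

**(A2) Limited branching.** There is an integer $t_*\ge2$ with the following property. For every cell $o$, every $t\ge t_*$ and every set $Y$ of nodes at distance $t+1$ from $o$,
$$\#\{\text{parents of }Y\text{ at distance }t\}+\#\{\text{children of }Y\text{ at distance }t\}\ \ge\ \#Y.$$

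To state the next assumption, set
$$\kappa=\lfloor2\log_2N\rfloor+1,\qquad t_0=(2\kappa+3)\big(2t_*+(2b+3)\kappa\big),\qquad r_0=6t_0+32\kappa n^2,\tag{2}$$
where $n$ is the largest number of nodes in a ball of radius $t_0$. If $b,t_*$ are bounded and balls of radius $t$ contain $O(t^D)$ nodes, then $r_0=O((\log N)^{4D+1})$.

**(A3) Large extent.** We are given an integer $r\ge r_0$ such that distinct cells have distinct balls of radius $r$. In particular, the diameter exceeds $r$.

**(A4) Transport.** Every cell $u$ with more than one node has at least two neighbors $v$ for which $A_{uv}A_{vu}$ is diagonal.

When $P$ is diagonal, cells are single nodes. Then (A1) says that edges run both ways, with unrelated weights, and (A4) is empty.

**Proposition 1.** *Suppose that all cells have the same size, and that the support of $A_{vu}$ contains a perfect matching whenever $u,v$ are linked. Then (A1) and (A2) hold if the cell graph is:*

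1. *any graph of maximum degree at most three, with $t_*=2$;*
2. *a triangulation of a closed surface with degrees at most six, with $t_*=2$;*
3. *a box in $\mathbb Z^D$ or a Cayley graph of an abelian group, with $\Delta\ge 2$ generators (inverses included) and $t_*=\Delta$.*

*For a box or torus with all sides longer than $3r$, the balls of radius $r$ are distinct.*

**Proof.** Assumption (A1) is immediate. For (A2), we spread a unit mass from each cell at distance $t+1$ over its neighbors at distance $t$, so that none receives more than two. Hall's theorem then assigns each outer cell to an inner neighbor, with at most two cells per neighbor. We match the nodes of the first cell to parents and those of the second to children.

In case 1, an inner cell has at most two outer neighbors.

In case 2, we split each mass equally. The neighbors of an inner cell form a cycle containing a cell at distance $t-1$, so at most three of them are outer. If there are three, two of them have a second inner neighbor. The load is at most two.

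In case 3, represent each cell by the lexicographically smallest vector $(m_i)$ of generator counts among its geodesics from $o$. Removing a generator gives another such vector. An outer cell sends mass $m_i/(t+1)$ to the cell obtained by removing generator $i$. An inner cell receives at most $(t+\Delta)/(t+1)\le2$.

Finally, consider two cells of a box or torus at distance at most $r$, since otherwise their balls clearly differ. Choose a coordinate in which they differ. One of the two cells can be moved $r$ steps along that coordinate, away from the other. The resulting cell lies in exactly one of the two balls. ∎

**Illustrative example.** Place $b$ fields, such as temperature, pressure and humidity, at each site of a grid of dimension $D\geq2$. Couple each field in both directions to the same field at neighboring sites. Inside each site, allow any dynamic graph and any connected static graph, varying from site to site. Edges between different fields may be added on links, provided each site keeps two links without them. For fixed $b$ and $D$, all four assumptions hold once the sides exceed a constant times $(\log N)^{4D+1}$.

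### 3.2 General recovery procedure

Algorithm 1 starts with a standard covariance realization step (Van Overschee and De Moor, 1996). It then computes a space of band matrices in the unknown basis, and splits the state into cells with one eigendecomposition. Using a random element for such a splitting is familiar from block diagonalization (Murota et al., 2010).

> **Algorithm 1. Blind recovery**
>
> **Inputs.** $\Gamma_0,\Gamma_1,\Gamma_2$ and $r$.
>
> 1. *Realization.* Let the columns of $U$ be an orthonormal basis of the range of $\Gamma_1$, and let $G_j=U^\top\Gamma_jU$. Set
> $$A_0=G_2G_1^{-1},\quad \Sigma_0=A_0^{-1}G_1,\quad Q_0=\Sigma_0-A_0\Sigma_0A_0^\top,\quad \bar A=Q_0^{-1/2}A_0Q_0^{1/2}.$$
> 2. *Band space.* Form $\mathbf G=\sum_w\operatorname{vec}(w)\operatorname{vec}(w)^\top$, where $w$ runs over all products of at most $r$ factors $\bar A,\bar A^\top$. Let $(W_j)$ be an orthonormal basis of its range, viewed as matrices.
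> 3. *Cells.* Draw a matrix $M$ with independent standard Gaussian entries. Let $(E_u)$ be the spectral projectors of $\sum_jW_jMW_j^\top$. Link $u\neq v$ if $E_v\bar AE_u\ne0$.
> 4. *Nodes.* If $E_u$ has rank one, take a unit vector in its range. Otherwise, find two neighbors $v$ whose matrices $E_u\bar AE_v\bar AE_u$ commute, and take a basis of unit eigenvectors of one of them in the range of $E_u$. Collect all these vectors as the columns of $T$.
>
> **Output.** $T^{-1}\bar AT$, $\ T^\top T$, $\ UQ_0^{1/2}T$ and $\Gamma_0-U\Sigma_0U^\top$.

### 3.3 Building the band space

Let $M^\dagger=P^{-1}M^\top P$. A *word* is a product of the *letters* $A$ and $A^\dagger$, the empty word being the identity. Define
$$\mathcal W_r=\operatorname{span}\{\text{words of length at most }r\},\qquad \mathcal B_r=\{M: M_{vu}=0\text{ whenever }d(u,v)>r\}.$$
Both letters lie in $\mathcal B_1$, so $\mathcal W_r\subset\mathcal B_r$. The first space can be computed in any basis, while the second reveals the cells.

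**Theorem 1.** *Assume (A1), (A2), generic weights, and a cell graph of diameter at least $r_0$. Then $\mathcal W_r=\mathcal B_r$ for every $r\ge r_0$.*

**Proof.** See Appendix A. ∎

## 4. Recovery analysis

### 4.1 Exact recovery

We count real arithmetic operations, and charge $O(m^3)$ for an eigendecomposition or singular value decomposition of order $m$.

**Theorem 2.** *Assume (A1)–(A4) and generic weights. For every $H$ of full column rank and every $R$, Algorithm 1 recovers the model almost surely, in $O(N^6+N_y^3)$ operations.*

**Proof.** A generic $A$ is invertible, so $\Gamma_1$ and $H$ have the same range. Put $S=U^\top H$. By (1),
$$A_0=SAS^{-1},\qquad\Sigma_0=S\Sigma S^\top,\qquad Q_0=SP^{-1}S^\top.$$
The matrix $O=Q_0^{-1/2}SP^{-1/2}$ is therefore orthogonal, and conjugation by $OP^{1/2}$ sends $(A,A^\dagger)$ to $(\bar A,\bar A^\top)$. Since $P^{1/2}$ is block diagonal, Theorem 1 shows that the $W_j$ span $O\mathcal B_rO^\top$.

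The sum in Step 3 does not depend on the orthonormal basis. Let $E_u$ denote the projector onto the image of cell $u$ under $O$. Taking rotated matrix units as the basis gives
$$\sum_jW_jMW_j^\top=\sum_v c_vE_v,\qquad c_v=\sum_{u:\,d(u,v)\le r}\operatorname{tr}(E_uM).\tag{3}$$
The traces are independent Gaussian variables of variance at least one. By (A3), the $c_v$ are almost surely distinct. Step 3 thus finds the cells and their links.

The matrices in Step 4 are conjugate to $M_v=A_{uv}A_{vu}$. By (A1), these have no zero row. Suppose that $M_v$ and $M_{v'}$ commute. This is an identity in the weights, so it persists when we rescale the rows and columns of each matrix independently. Hence every matrix unit in the support of one commutes with every matrix unit in the support of the other. For $i\ne j$, the unit $e_ie_j^\top$ commutes with no $e_je_l^\top$. Both matrices must therefore be diagonal.

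A commuting pair exists by (A4). Its diagonal entries are distinct, because they are nonzero polynomials in disjoint sets of weights. The columns of $T$ are thus the vectors $\pm OP^{1/2}e_i/\sqrt{P(i,i)}$. Since $UQ_0^{1/2}OP^{1/2}=H$, the output is the normalized model.

Finally, the contribution $\mathbf G_t$ of the words of length $t$ satisfies
$$\mathbf G_{t+1}=\sum_{g\in\{\bar A,\bar A^\top\}}(\mathrm{Id}\otimes g)\,\mathbf G_t\,(\mathrm{Id}\otimes g)^\top.$$
Each of the $r<N$ updates costs $O(N^5)$, and the eigendecomposition of $\mathbf G$ costs $O(N^6)$. The other steps fit within the stated bound. ∎

In particular, two generic models that satisfy the assumptions with the same $r$ and have the same observation law coincide up to relabeling and rescaling.

### 4.2 Finite-sample guarantees

Fix a constant $c$ and let $\rho\ge N_y$. We add one assumption.

**(A5) Growth, randomness and conditioning.**

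- We have $b,t_*\le c$ and $r\le c(\log N)^c$. Balls of radius $t\geq1$ contain at most $ct^c$ nodes.
- The weights are independent, with densities bounded by $\rho$.
- Almost surely, the singular values of $A,P,H$ lie in $[1/\rho,\rho]$, and both $\|R\|$ and $\sum_{j\ge0}\|A^j\|$ are at most $\rho$.

This covers small independent perturbations of the weights of a well-conditioned stable model. Below, *polylogarithmic* means at most $C(\log N)^C$, where $C$ depends only on $c$. The symbol $\Lambda$ denotes a bound of the form $\rho^{C(\log N)^C}$, with $C$ allowed to grow from line to line.

**Lemma 1.** *Assume (A1)–(A5). With probability at least $1-1/(3N)$, every matrix unit in $\mathcal B_r$ is a combination of words of length at most $r$, with coefficients of $\ell_1$ norm at most $\Lambda$. On the same event, all weights are at least $1/\Lambda$ in magnitude, as are the nonzero commutators and the eigenvalue gaps used in Step 4.*

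**Proof.** See Appendix B. ∎

Given $y_1,\dots,y_K$, we run Algorithm 1 on the sample autocovariances. We symmetrize the matrices that should be symmetric. Singular values, eigenvalue gaps, blocks, commutators and output weights smaller than $K^{-1/4}$ are treated as zero.

**Theorem 3.** *Assume (A1)–(A5). There is $\Lambda=\rho^{C(\log N)^C}$, with $C$ depending only on $c$, such that the following holds for $K\ge\Lambda^5$. With probability at least $1-1/N$, the algorithm returns both graphs exactly and the normalized parameters with error at most $\Lambda K^{-1/2}$, up to a signed permutation.*

**Proof.** By Isserlis' formula and (A5), the sample autocovariances have mean squared error at most $\rho^{O(1)}/K$. Their error is therefore at most $\rho^{O(1)}K^{-1/2}$, except with probability $1/(3N)$. Except with the same probability, the numbers $c_v$ in (3) are separated by $N^{-O(1)}$. Assume also the event of Lemma 1.

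That lemma shows that the nonzero eigenvalues of $\mathbf G$ are at least $1/\Lambda$. Hence, in the exact run, every quantity compared with the threshold is either zero or at least $1/\Lambda$. All matrices formed, and all inverses taken, have norm at most $\Lambda$.

Now perturb the input. Since $r$ is polylogarithmic, $\mathbf G$ is a $\Lambda$-Lipschitz function of $\bar A$ near its exact value. Standard perturbation bounds give the same property, on neighborhoods of radius $1/\Lambda$, for inverses, square roots and spectral projectors across the gaps above. They also apply to the eigenvectors in Step 4, whose eigenvalues are real and simple and whose basis has condition number $\rho^{O(1)}$. The sum in Step 3 is linear in the projector onto the range of $\mathbf G$. The choice of $U$ is immaterial, because the algorithm is equivariant under rotations and the law of $M$ is invariant.

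All errors are thus at most $\Lambda K^{-1/2}$, as long as the earlier threshold decisions were correct. For $\Lambda$ large enough and $K\ge\Lambda^5$, we have $\Lambda K^{-1/2}<K^{-1/4}/2$ and $K^{-1/4}<1/(2\Lambda)$. By induction, every decision is correct. ∎

### 4.3 Discussion

**Role of the assumptions.** When $b=1$, the equality $\mathcal W_r=\mathcal B_r$ forces the inequality in (A2) at $t=r-1$, since the last letter must produce every vector on the sphere of radius $r$. Counting words shows that $r\geq\log_2N-1$ is also necessary. Without (A4), Steps 1–3 still recover the cell subspaces and the cell graph.

**Limitations.** The threshold $r_0$ is large, so the guarantees are asymptotic in $N$, although the proof of Theorem 2 applies at any smaller radius where $\mathcal W_r=\mathcal B_r$. The sample bound is quasi-polynomial when $\rho=N^{O(1)}$, and we do not prove a polynomial one. Expanders, one-way links, a connected static graph and the case $N_y<N$ are not covered. We report no numerical experiments.

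## 5. Conclusion

On the large spatial networks considered here, a generic Gaussian state-space model does not need calibrated sensors. Provided the observation matrix is injective, second-order statistics determine the hidden coordinates and both graphs, and linear algebra finds them. Natural next questions are whether a radius $O(\log N)$ and a polynomial sample size suffice, and whether an efficient method exists for expanders.

## Appendix A. Proof of Theorem 1

We work over the field of rational functions of the weights, so that we may differentiate with respect to a weight. A subspace *does not depend* on a weight if it has a basis that does not. It is then stable under the corresponding derivative.

A *polynomial* is a linear combination of words. We write $p[v,u]$ for the block $(v,u)$ of its value. If $p$ is homogeneous of degree $d(u,v)$, this block is a sum over geodesics from $u$ to $v$. The operation $\dagger$ maps words to words of the same length. Put
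$$m_0=t_*+b\kappa,\qquad m_1=2m_0+2\kappa,$$
and recall that $2^\kappa>N^2$.

Sections A.1 and A.2 control the outermost blocks of a polynomial. Section A.3 controls the inner ones.

### A.1 Propagation through layers

Fix a base cell $o$. *Layer $t$* consists of the cells at distance $t$ from $o$, and numerical subscripts denote blocks between layers. The two letters map layer $t$ to layer $t+1$ through
$$F_t=A_{t+1,t},\qquad F'_t=P_{t+1}^{-1}(A_{t,t+1})^\top P_t.$$
The weights in $A_{t+1,t}$ and $A_{t,t+1}$ are the *weights of step $t$*. We have
$$[\,F_t\ \ F_t'\,]\ \text{ has full row rank for }t\ge t_*.\tag{4}$$
Indeed, at $P=\mathrm{Id}$ its nonzero entries are independent variables, and (A2) is Hall's condition for its rows.

The *size* of a row vector $z$ is $|z|=\min(\#\operatorname{supp}z,\ \#\operatorname{supp}zP^{-1})$.

**Lemma 2.** *Let $\xi\neq0$ be supported on $o$ and depend only on $P_o$. For each word $w$ of length $t$, the vector $w\xi$ is nonzero on every cell of layer $t$. The contribution of each single geodesic is also nonzero. If $t\ge2$, no row vector of size one on layer $t$ annihilates all these vectors $w\xi$.*

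**Proof.** The first two claims follow by induction. The vector on layer $t$ does not depend on the weights of step $t$, and the blocks of that step have no zero row or column.

If the last letter applied is $A^\dagger$, the vector on a cell $v$ is $P_v^{-1}\mu$, where $\mu\ne0$ does not depend on $P_v$. The entries in any row of $P_v^{-1}$ are nonzero, because the cell is connected. They are linearly independent over the field of the other weights, because they scale differently under $P_v\mapsto DP_vD$ with $D$ diagonal. So all entries of $P_v^{-1}\mu$ are nonzero.

If we next apply $A$, we obtain on each cell $v'$ of the next layer a vector $\mu'$ with all entries nonzero. It does not depend on $P_{v'}$, so all entries of $P_{v'}\mu'$ are nonzero. These two kinds of words rule out $e_i^\top$ and $e_i^\top P$, respectively. ∎

For a row vector $z\ne0$ on layer $t+1$, let $I$ be the set of parents of $\operatorname{supp}z$ in layer $t$. Let $I'$ be the set of children of $\operatorname{supp}zP^{-1}$ in layer $t$. Then
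$$\operatorname{supp}(zF_t)\subset I,\qquad\operatorname{supp}(zF'_tP^{-1})\subset I'.\tag{5}$$

**Lemma 3.** *Let $\mathcal Z$ be a space of row vectors on layer $t$ that contains the derivatives of $zF_t$ and $zF_t'$ with respect to the weights of step $t$. There is a space $\mathcal E\ni z$ of dimension $|z|$ whose image under $z'\mapsto(z'F_t,z'F'_t)$ contains, modulo $\mathcal Z\times\mathcal Z$, the vectors*
$$(e_j^\top,0)\quad(j\in I),\qquad(0,e_j^\top P)\quad(j\in I').$$

**Proof.** Let $\mathcal E$ consist of the $z'$ with $\operatorname{supp}z'\subset\operatorname{supp}z$, or with $\operatorname{supp}z'P^{-1}\subset\operatorname{supp}zP^{-1}$, whichever space is smaller. It contains $\partial z$ for each of the derivatives considered. By the product rule, its image contains $(z\,\partial F_t,\,z\,\partial F'_t)$ modulo $\mathcal Z\times\mathcal Z$. Take $i$ in layer $t+1$ and $j$ in layer $t$. For the weight $A(i,j)$, this pair is $(z(i)e_j^\top,0)$. For $A(j,i)$, it is $(0,(zP^{-1})(i)\,e_j^\top P)$. ∎

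**Lemma 4.** *Let $\xi$ be as in Lemma 2 and let $m\ge m_0$. As $w$ runs over the words of length $m$, the restrictions of $w\xi$ to layer $m$ span all vectors on that layer.*

**Proof.** Let $\mathcal Z_t$ be the annihilator of the span obtained on layer $t$. It does not depend on the weights of step $t$. If $\mathcal Z_t\neq0$, let $\gamma_t+1$ be the smallest size of a nonzero element. By Lemma 2, $\gamma_t\ge1$ for $t\geq2$.

Let $t\ge t_*$, and take $z\in\mathcal Z_{t+1}$ of size $\gamma_{t+1}+1$. Both $zF_t$ and $zF'_t$ lie in $\mathcal Z_t$, and one of them is nonzero by (4). Thus $\mathcal Z_t\neq0$, and (5) gives $\max(\#I,\#I')>\gamma_t$. By (A1), the sets $I$ and $I'$ meet the same cells, so $\min(\#I,\#I')\geq\gamma_t/b$.

Apply Lemma 3 with $\mathcal Z=\mathcal Z_t$. The vector $z$ maps to zero in the quotient, so the image has dimension at most $\gamma_{t+1}$. Any $\gamma_t$ of the vectors $e_j^\top$ are independent modulo $\mathcal Z_t$, and so are any $\gamma_t$ of the vectors $e_j^\top P$. Therefore
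$$\gamma_{t+1}\ge\min(\#I,\gamma_t)+\min(\#I',\gamma_t)\ge(1+1/b)\gamma_t.$$
If $\mathcal Z_m\ne0$, this gives $\gamma_m\ge2^\kappa>N$, which is impossible. ∎

**Lemma 5.** *Let $a\ge0$ and $m\ge m_1$. The blocks $p[v,u]$, with $u$ in layer $a$, $v$ in layer $a+m$ and $d(u,v)=m$, can be prescribed simultaneously by a homogeneous polynomial of degree $m$.*

**Proof.** Otherwise, a matrix $C\ne0$ supported on these blocks satisfies $\operatorname{tr}(C^\top w)=0$ for all words of length $m$. Call a pair $(u,v)$ *live* if $u$ and $v$ occur, in this order, on a geodesic from some $u'$ to some $v'$ with $C_{v'u'}\ne0$. We allow $u=v$. Let $\pi$ set all non-live blocks to zero. Any pair lying on a geodesic between the ends of a live pair is live. Thus the live blocks of a product of steps depend only on the live blocks of its factors.

Put $h=a+m_0+\kappa$. For $j\geq h$, let $\mathcal X_j$ be the span of the matrices $\pi(w_{j,h})$, over words of length $j-h$. Then $\mathcal X_h\ne0$, and
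$$(X,X')\mapsto\pi(F_jX+F'_jX')$$
maps $\mathcal X_j\times\mathcal X_j$ onto $\mathcal X_{j+1}$. The dimension cannot double $\kappa$ times. Hence some $j<h+\kappa$ admits a nonzero pair with $\pi(F_jX+F_j'X')=0$. We choose this pair to depend only on the weights within layers $h,\dots,j+1$.

The space $\mathcal X_j$ does not depend on step $j$. Differentiating with respect to a weight of that step gives
$$\pi\big((\partial F_j)X+(\partial F'_j)X'\big)\in\mathcal X_{j+1}.\tag{6}$$
Suppose that row $i$ of $X$ is nonzero at a live pair. Extend that pair by one live step to a cell $v$, and differentiate with respect to an edge from $i$ to a node $i'$ of $v$. Such an edge exists by (A1). Then (6) is a nonzero matrix whose columns are multiples of $\xi=e_{i'}$. If $X=0$, use a row of $PX'$ and a reverse edge, which gives $\xi=P_v^{-1}e_{i'}$.

Starting from the span of this matrix, repeat the argument with right multiplication by steps $h-1,h-2,\dots$. At each stage, the current space does not depend on the weights of the next step. After at most $\kappa$ steps, we obtain a homogeneous polynomial $p$ whose live part, between the two layers reached, is $\xi\eta^\top$. This matrix is supported on a single live pair $(u,v)$, and $\eta$ equals $e_l$ or $P_ue_l$ for a node $l$ of $u$.

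At least $m_0$ steps remain on each side. For words $w_1,w_2$ of the remaining lengths,
$$0=\operatorname{tr}(C^\top w_2\,p\,w_1)=(w_2\xi)^\top C\,(w_1^\top\eta).$$
Note that $w_1^\top\eta=Pw_1^\dagger P^{-1}\eta$. Apply Lemma 4 with base cell $v$ and with base cell $u$. It shows that $C_{v'u'}=0$ whenever a geodesic from $u'$ to $v'$ passes through $u$ and $v$. This contradicts liveness. ∎

### A.2 The outermost blocks

Lemma 5 concerns geodesics that cross the same layers at the same times. We now remove all others. Part (a) below uses the classical staircase argument from the theory of polynomial identities.

**Lemma 6.** *Let $g=(v_0,\dots,v_\kappa)$ be a geodesic. Each of the following requirements is met by some homogeneous polynomial $\sigma$ of degree $\kappa$ with $\sigma[v_\kappa,v_0]\ne0$.*

*(a) The block $\sigma[v,u]$ vanishes unless a walk of at most $\kappa$ steps from $u$ to $v$ uses a link of $g$.*

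*(b) Given that $g$ runs from layer $a$ to layer $a+\kappa$, and given $\delta\ne0$ with $a+\delta\geq0$, all blocks of $\sigma$ from layer $a+\delta$ to layer $a+\delta+\kappa$ vanish.*

**Proof.** (a) The requirement consists of at most $N^2$ homogeneous linear equations in $2^\kappa$ coefficients. These equations do not involve the weights on the links of $g$. Choose a nonzero solution that does not involve them either.

In $\sigma[v_\kappa,v_0]$, consider the monomials that contain one weight from each link of $g$. Only $g$ contributes to them, and the directions of the chosen weights determine the word. Different words therefore cannot cancel, and Lemma 2 shows that the block is nonzero.

(b) Regard an entry of a word as a function on the set of $2^\kappa$ words. Let $\Phi$ be the span of the functions that must vanish, so $\dim\Phi\le N^2$. If the claim fails, then $\Phi$ contains every entry $\varphi$ of $w\mapsto w[v_\kappa,v_0]$.

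Apply the field automorphism that multiplies $A_{s+1,s}$ by a nonzero rational $\tau_s$, for each $s$. It multiplies $\varphi$ by $\chi_a(w)=\prod_j\tau_{a+j}$, where $j\in\{0,\dots,\kappa-1\}$ runs over the positions of the letter $A$. It multiplies the generators of $\Phi$ by $\chi_{a+\delta}$. Thus $(\chi_a/\chi_{a+\delta})\varphi\in\Phi$.

Since $\delta\ne0$, the ratios $\tau_{a+j}/\tau_{a+\delta+j}$ can be chosen freely. The functions $\chi_a/\chi_{a+\delta}$ therefore span all functions of the word. By Lemma 2, every word has $\varphi(w)\neq0$ for some $\varphi$. Hence $\dim\Phi=2^\kappa$, a contradiction. ∎

**Lemma 7.** *For $t\ge t_0$, all blocks $p[v,u]$ with $d(u,v)=t$ can be prescribed simultaneously by a homogeneous polynomial of degree $t$. In particular, $\mathcal B_t=\mathcal W_t+\mathcal B_{t-1}$.*

**Proof.** Fix a geodesic $g$ of length $t$. We construct a polynomial whose only nonzero block at distance $t$ joins the ends of $g$. With $h=2\kappa+2$, take
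$$p=p_h\sigma_hp_{h-1}\cdots p_1\sigma_1p_0.\tag{7}$$
Each $\sigma_j$ has degree $\kappa$, and each $p_j$ has degree at least $m_1$. This is possible by (2). The factors divide $g$ into consecutive segments.

Measure time from the start of the segment of $\sigma_1$. Write $v_s$ for the cell of $g$ at time $s$, and take $v_0$ as base cell. A block of (7) at distance $t$ is a sum over chains of cells on a common geodesic, with one cell at each boundary between factors. We eliminate all chains except that of $g$.

*Meeting $g$.* Choose $\sigma_1$ and $\sigma_h$ by Lemma 6(a) for their segments. A contributing chain can then be completed to a geodesic that meets both segments, say at $v_i$ at time $i'$ and at $v_j$ at time $j'$. Both paths are geodesics, so $j-i=j'-i'$. At each time $s\in[i',j']$, the chain is therefore in layer $s+\delta$, where $\delta=i-i'\in[-\kappa,\kappa]$.

*Removing the offset.* Choose the $2\kappa$ remaining $\sigma_j$ by Lemma 6(b), one for each nonzero value of $\delta$. Only chains with $\delta=0$ remain.

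*Fixing the cells.* By Lemma 5, choose $p_1,\dots,p_{h-1}$ so that, between the layers concerned, each has a single nonzero block, joining the ends of its segment. A contributing chain now agrees with $g$ from the end of $\sigma_1$ to the start of $\sigma_h$.

Its remaining part follows the layers around the first cell of $\sigma_h$. Lemma 5 with that base cell gives $p_h$ that forces agreement with $g$ up to the end. The adjoint of the same construction, based at the last cell of $\sigma_1$, gives $p_0$.

The one surviving term is a product of nonzero blocks of the $\sigma_j$, separated and flanked by arbitrary blocks of the $p_j$. Taking multiples of matrix units for the latter gives any matrix unit. ∎

### A.3 The inner blocks

Put $\ell=5\kappa+3$ and $L=t_0+n^2\ell$. Since the diameter is at least $r_0$, every cell has another at distance at least $r_0/2\ge L+t_0$.

**Lemma 8.** *Let $J$ be a ball of radius $2\kappa$. Every matrix in $\mathcal B_L$ agrees, on the columns in $J$, with an element of $\mathcal W_L$.*

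**Proof.** Let $\mathcal B'_t$ and $\mathcal W'_t$ denote the restrictions to the columns in $J$, and put $\mathcal D_t=\mathcal B'_t/\mathcal W'_t$. We have $\dim\mathcal D_{t_0}\le n^2$. By Lemma 7, the natural maps $\mathcal D_t\to\mathcal D_{t+1}$ are onto for $t\geq t_0$. If $\mathcal D_L\neq0$, there is thus some $s\in[t_0,L-\ell]$ for which $\mathcal D_s\to\dots\to\mathcal D_{s+\ell}$ are isomorphisms of nonzero spaces.

*An intertwining relation.* Write the quotient map of $\mathcal B'_{s+\ell}$ in coordinates as $\zeta$. Left multiplication by a letter maps $\mathcal W'_t$ into $\mathcal W'_{t+1}$. Hence there are square matrices $\alpha,\alpha'$ with
$$\zeta(AX)=\alpha\zeta(X),\qquad\zeta(A^\dagger X)=\alpha'\zeta(X)\qquad(X\in\mathcal B'_{s+\ell-1}).$$
The coordinates can be chosen so that $\alpha$, $\alpha'$ and the restriction of $\zeta$ to $\mathcal B'_{s+1}$ depend only on weights within distance $s+1$ of $J$.

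Choose a node $i$, in a cell $o\in J$, for which the map $Z:\xi\mapsto\zeta(\xi e_i^\top)$ is nonzero on the ball of radius $s$ around $o$. Take $o$ as base cell, and let $Z_t$ be the part of $Z$ on layer $t$. For $1\leq t<s+\ell$,
$$\begin{aligned}Z_{t+1}F_t&=\alpha Z_t-Z_tA_{t,t}-Z_{t-1}A_{t-1,t},\\ Z_{t+1}F'_t&=\alpha'Z_t-Z_t(A^\dagger)_{t,t}-Z_{t-1}(A^\dagger)_{t-1,t}.\end{aligned}\tag{8}$$
By (4), these equations determine $Z_{t+1}$ recursively for $t\ge s+1$. Put $s'=s+1+4\kappa$. For $t>s'$, it follows that $Z_t,Z_{t-1},\alpha,\alpha'$ depend neither on the weights of step $t$ nor on the diagonal entries of $A$ in layer $t$.

*Doubling.* Fix a row $z$ of $Z$, and let $s'<t<s+\ell$. Differentiate the right sides of (8) with respect to $A(j,j)$, for $j$ in layer $t$. This shows that
$$\operatorname{supp}z_t\subset\operatorname{supp}(z_{t+1}F_t),\qquad\operatorname{supp}(z_tP^{-1})\subset\operatorname{supp}(z_{t+1}F'_tP^{-1}).$$
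The right sides of (8) do not depend on step $t$. If $z_t\neq0$, Lemma 3 therefore applies to $z_{t+1}$ with $\mathcal Z=0$. Together with (5), it gives
$$|z_{t+1}|\ge\#I+\#I'\ge2|z_t|.$$
We have $s'+2+\kappa=s+\ell$ and $2^\kappa>N$. Hence $Z_{s'+1}=Z_{s'+2}=0$.

*Contradiction.* Set $Z$ to zero beyond layer $s'$. The resulting nonzero matrix satisfies $ZA=\alpha Z$ and $ZA^\dagger=\alpha'Z$ everywhere. So, for every polynomial $p$, the matrix $Zp$ vanishes on each cell where $Z$ does.

There is a cell $u$ at distance exactly $t_0$ from the support of $Z$. Let $v$ be a nearest cell of that support. Lemma 7 gives $p$ whose only nonzero block at distance $t_0$ is $p[v,u]$, with $Z_v\,p[v,u]\ne0$. Then $Zp$ is nonzero on $u$, a contradiction. ∎

**End of the proof.** Fix a cell, and let $J$ be its ball of radius $2\kappa$. Applied to a geodesic starting at this cell, Lemma 6(a) gives a nonzero $\sigma\in\mathcal W_\kappa$ supported on $J\times J$. Pick an entry $\sigma(i,j)\ne0$.

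For any nodes $i',j'$ in $J$, Lemma 8 and its adjoint give $p_1,p_2\in\mathcal W_L$ with the following properties. The matrix $p_1$ agrees with $e_{i'}e_i^\top$ on the columns in $J$, and $p_2$ agrees with $e_je_{j'}^\top$ on the rows in $J$. Then
$$p_1\sigma p_2=\sigma(i,j)\,e_{i'}e_{j'}^\top.\tag{9}$$
Thus $\mathcal B_0\subset\mathcal W_{2L+\kappa}$.

By Lemma 2, the block $(v,u)$ of $A^{d(u,v)}$ is nonzero. Multiplying on both sides by matrix units of $\mathcal B_0$ gives
$$\mathcal B_{t_0}\subset\mathcal W_{4L+2\kappa+t_0}\subset\mathcal W_{r_0}.$$
For $r\ge r_0$, repeated use of Lemma 7 now gives $\mathcal B_r=\mathcal W_r+\mathcal B_{t_0}=\mathcal W_r$. ∎

## Appendix B. Proof of Lemma 1

We bound the coefficients in the constructions of Appendix A. There are only $N^{O(1)}$ exceptional events below. Taking $\varepsilon=\rho^{-C}$, with $C$ large, makes their total probability at most $1/(3N)$.

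**Small values of polynomials.** Let $f\neq0$ be an ordinary polynomial of degree $D$ in the weights, with integer coefficients. Then
$$\mathbb P(|f|<\varepsilon^D)\le2D\rho\varepsilon.\tag{10}$$
To see this, factor $f$ as a polynomial of degree $D_1$ in one weight. Conditionally on the others, that weight is within $\varepsilon$ of a root with probability at most $2D_1\rho\varepsilon$. The leading coefficient has degree at most $D-D_1$, and induction gives (10).

Applied to weights, commutator entries and eigenvalue differences, (10) proves the second claim of the lemma. It also bounds the nonzero entries of each $P_v^{-1}$ from below.

**Small linear systems.** Consider a solvable system that prescribes the values $0$ or $1$ for polylogarithmically many entries of a combination of words of length at most $r$. Fix a maximal nonsingular submatrix over the field of the weights. Its order is polylogarithmic, and its entries involve polylogarithmically many cells.

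After clearing powers of the determinants $\det P_v$, its determinant is a nonzero integer polynomial of polylogarithmic degree. By (10) and (A5), the determinant is at least $1/\Lambda$ in magnitude, while the cofactors are at most $\Lambda$. Cramer's rule gives a solution of $\ell_1$ norm at most $\Lambda$.

**The polynomials of Lemma 6(a).** Their defining systems are not small, so we treat them directly. Choose $\sigma$ as a measurable function of the weights outside the links of $g$, with largest coefficient equal to one in magnitude.

By the proof of that lemma, some entry $f$ of $\sigma[v_\kappa,v_0]$ contains a monomial of degree $\kappa$ in the link weights that comes from the word with this largest coefficient. Up to sign, the coefficient of the monomial is a product of $O(\kappa)$ nonzero entries of matrices $P_v^{\pm1}$. It is therefore at least $1/\Lambda$ in magnitude.

The entry $f$ is affine in each link weight. Hence $|f|\ge\varepsilon|\partial f|$, except with probability $2\rho\varepsilon$. Repeating this for the $\kappa$ weights of the monomial gives $|f|\ge1/\Lambda$.

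**Assembly.** Consider (7), with $t\le r$. Once $\sigma_1$ is chosen, every contributing chain stays within distance $t$ of $g$. The conditions on the $p_j$, and on the factors supplied by Lemma 6(b), are only needed in that region. They are therefore small systems, in which we prescribe the value one for the entry required to be nonzero. The conditions on $p_1,p_2$ in (9) are also small systems.

Consequently, the matrix units of $\mathcal B_0$ have representations of $\ell_1$ norm at most $\Lambda$. So do those of $\mathcal B_{t_0}$, by (10) applied to entries of powers of $A$. For $t_0<t\le r$, each matrix unit at distance $t$ has such a representation up to an error in $\mathcal B_{t-1}$ whose entries are at most $\Lambda$.

Removing these errors one distance at a time multiplies the bound by at most $(2N^2\Lambda)^r$. Since $r$ is polylogarithmic, the result is again of the form $\Lambda$. ∎

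## References

A. Belouchrani, K. Abed-Meraim, J.-F. Cardoso and E. Moulines. A blind source separation technique using second-order statistics. *IEEE Transactions on Signal Processing*, 45, 1997.

E. Chouzenoux and V. Elvira. Sparse graphical linear dynamical systems. arXiv:2307.03210, 2023.

J. Cotler, G. Penington and D. Ranard. Locality from the spectrum. *Communications in Mathematical Physics*, 368, 2019.

V. Elvira. From Granger causality to causal structure in dynamical systems. arXiv:2611.12755, 2026.

S. Haufe, R. Tomioka, G. Nolte, K.-R. Müller and M. Kawanabe. Modeling sparse connectivity between underlying brain sources for EEG/MEG. *IEEE Transactions on Biomedical Engineering*, 57, 2010.

Y. Jia and A. Capel. A generic quantum Wielandt's inequality. *Quantum*, 8, 2024.

I. Klep and Š. Špenko. Sweeping words and the length of a generic vector subspace of $M_n(F)$. *Journal of Combinatorial Theory, Series A*, 143, 2016.

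S. Lachapelle, P. Rodríguez López, Y. Sharma, K. Everett, R. Le Priol, A. Lacoste and S. Lacoste-Julien. Nonparametric partial disentanglement via mechanism sparsity: sparse actions, interventions and sparse temporal dependencies. *Journal of Machine Learning Research*, 27, 2026.

X. Lyu, J. Kang and L. Li. Statistical inference for high-dimensional vector autoregression with measurement error. arXiv:2009.08011, 2020.

K. Murota, Y. Kanno, M. Kojima and S. Kojima. A numerical algorithm for block-diagonal decomposition of matrix ∗-algebras with application to semidefinite programming. *Japan Journal of Industrial and Applied Mathematics*, 27, 2010.

P. Van Overschee and B. De Moor. *Subspace Identification for Linear Systems*. Kluwer, 1996.
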